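# On asymptotically minimax designs for the location of maximum

Claude

*Autonomous unpublished manuscript*

We study the choice of fixed design points for locating the nondegenerate maximum of a regression function on $[0,1]$ with known Hölder smoothness $\beta>2$, given a continuous prior density of the location. The criterion is the prior mean of the worst-case $p$-th power error, or of the worst-case expected length of an honest confidence interval. For normal errors, we find the exact asymptotics of its minimum over all non-sequential designs and all procedures, with a constant defined by a variational problem. Every asymptotically optimal sequence of designs has the same limiting density, which we give explicitly.

*Key words and phrases.* Location of maximum, optimal design, minimax risk, honest confidence interval

## 1. Introduction

Suppose that we observe
$$Y_i=m(x_i)+\sigma(x_i)\varepsilon_i,\qquad i=1,\dots,n,$$
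at points $x_i\in[0,1]$ chosen in advance, with repetitions allowed. We want to locate the maximizer $\theta$ of $m$, for which a prior density $a$ is available.

Hlávka [11, Theorem 2] treated this problem for the maximizer of the Gasser–Müller kernel estimator, whose limit law is due to Müller [14]. He showed that the design density proportional to $a^{1/2}$ minimizes the expected asymptotic variance, and that $a^{2/3}$ minimizes the expected length of the associated confidence interval. In that result the estimator and its bandwidth are fixed and the bias is left out. The competing designs are quantiles of smooth positive densities, and $\sigma$ and $m''(\theta)$ are constant.

We remove these restrictions and optimize the design and the procedure together. For normal errors and known smoothness $\beta>2$, Theorem 2 determines the asymptotic minimax risk and the only possible limit of optimal designs. When the noise level and the curvature bound are constant, the limiting density is proportional to
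$$a^{(2\beta+1)/(4\beta-1)}\ \text{ for squared error},\qquad a^{(2\beta+1)/(3\beta)}\ \text{ for the length of honest intervals}.$$
For $\beta=3$, the smoothness exploited by a second-order kernel, the exponents are $7/11$ and $7/9$. The exponents of [11] are the limits as $\beta\to\infty$. For finite $\beta$, the designs of [11] can lose an arbitrarily large factor under our criterion, whatever procedure is used with them.

Section 2 describes how the minimax risk depends on the limiting distribution of an arbitrary sequence of designs. Section 3 contains the main theorem, Section 4 bounds its constant, and Section 5 concludes.

## 2. Minimax risk for the location of maximum

Fix $\beta>2$, let $k$ be the largest integer smaller than $\beta$, and put $\gamma=\beta-k$. Write $[g]=\sup_{x\ne y}|g^{(k)}(x)-g^{(k)}(y)|/|x-y|^\gamma$, the supremum being taken over the domain of $g$. The constants, and the functions $\kappa,\sigma,a$, in the following assumptions are known.

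(A1) The function $\kappa$ is positive and continuous on $[0,1]$, and $L>0$, $B>\max\kappa/2$, $0<c_0\le\min\kappa/2$. For some $\theta\in(0,1)$, the regression function belongs to the class $\mathcal M(\theta)$ of all $m\in C^k[0,1]$ with
$$[m]\le L,\quad |m|\le B,\quad m''(\theta)\le-\kappa(\theta),\quad m(\theta)-m(x)\ge c_0(x-\theta)^2\ \text{ for all }x .$$

(A2) The errors are iid with mean zero, variance one and finite moments of all orders. The function $\sigma$ is positive and continuous on $[0,1]$.

(A3) The prior density $a$ is continuous on $[0,1]$. It may vanish.

We treat two problems in parallel. In both, a *rule* $D_n$ is a measurable, possibly randomized, function of the data.

(E) The rule is a real number and the loss is $W(D,\theta)=|D-\theta|^p$, where $p\ge1$.

(C) The rule is a compact interval, $W(D,\theta)$ is its length, and we set $p=1$. For a fixed $\alpha\in(0,1)$, the rule must be *honest*: $P_m(\theta\in D_n)\ge1-\alpha$ for all $\theta$ and all $m\in\mathcal M(\theta)$.

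The criterion is
$$R_n=\int_0^1\sup_{m\in\mathcal M(\theta)}E_mW(D_n,\theta)\,a(\theta)\,d\theta .$$
The supremum is Lebesgue measurable, since its upper level sets are projections of Borel sets. We put
$$s=\frac{p(\beta-1)}{2\beta+1},\qquad h=n^{-1/(2\beta+1)},\qquad w=L^{p-2s}\,\frac{a\,\sigma^{2s}}{\kappa^{p}},$$
and $r_n(\theta)=n^s\sup_{m\in\mathcal M(\theta)}E_mW(D_n,\theta)$. The empirical distribution of the design points is $\mu_n$. The letter $c$ denotes constants that may change from line to line. The standard normal distribution function is $\Phi$, and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

The constant in our results comes from an auxiliary problem. Let $\mathcal H=\{g\in C^k(\mathbb R):[g]\le1\}$. A *weighted design* is a finite sum $\xi=\sum\xi_i\delta_{t_i}$ with $\xi_i>0$ and at least $k+1$ distinct points. Its mass is $|\xi|$, and $\|g\|_\xi^2=\int g^2d\xi$. Under $\xi$ one observes
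$$Z_i=g(t_i)+\xi_i^{-1/2}\varepsilon_i,\qquad g\in\mathcal H,$$
with independent standard normal errors. Let
$$\rho(\xi,t)=\inf_D\sup_{g\in\mathcal H}E_gW(D,g'(t)),$$
where in (C) the rule must cover $g'(t)$ with probability at least $1-\alpha$ for all $g\in\mathcal H$. Define
$$C_*=\inf\Big\{|\xi|^s\int_0^1\rho(\xi,t)\,dt:\ \xi\text{ a weighted design on }[0,1]\Big\}.\tag{1}$$
This number depends only on $(\beta,p)$ in (E), and only on $(\beta,\alpha)$ in (C).

We use two elementary facts. First, extending a function beyond a compact interval by its Taylor polynomials of degree $k$ at the endpoints does not change $[g]$.

Second, take $k+1$ equally spaced nodes spanning an interval $I$ of length $d$. Let $P$, of degree at most $k$, interpolate values that differ from those of $g$ by at most $e$. Subtracting a Taylor polynomial of $g$ shows that
$$\sup_I|P^{(j)}-g^{(j)}|\le c\,d^{-j}(d^\beta[g]+e),\qquad 0\le j\le k.\tag{2}$$
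The same bound holds for any fixed distinct nodes in $I=[0,1]$, with $c$ depending on the nodes.

Call a statistic $T$ a *$b$-anchor at $t$* if, for each $g\in\mathcal H$, the error $T-g'(t)$ is normal with absolute mean and standard deviation at most $b$. The first lemma uses an anchor to correct a rule that is only approximately good.

**Lemma 1** *For all $b,\eta>0$ there are $A\ge1$ and $\tau>0$ with the following property. Let $T$ be a $b$-anchor at $t$. Let the rule $D$ satisfy, for all $g\in\mathcal H$,*
$$E_g\min\{W(D,g'(t)),A\}\le\lambda\quad\text{and, in (C),}\quad P_g\{\operatorname{dist}(g'(t),D)>\tau\}\le\alpha+\tau .$$
*Then a fixed randomized function of $(D,T)$ is a rule that lies in $[T-A,T+A]$, has risk at most $\lambda+\eta$ and, in (C), has coverage at least $1-\alpha+\tau$. In particular, $\rho(\xi,t)\le\lambda+\eta$.*

*Proof.* The variable $U=|T-g'(t)|$ is stochastically smaller than $b(1+|\varepsilon|)$, with $\varepsilon$ standard normal.

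In (E), project $D$ onto the interval with centre $T$ and radius $A^{1/p}/2$. If $U\le A^{1/p}/2$, the new loss is at most $\min(W,A)$. Otherwise it is at most $(2U)^p$. It suffices to take $A$ large.

In (C), let $b'=b(1+u_{1-\alpha/4})$. Choose $\tau\le\alpha/6$ with $2\tau+12\tau b'/\alpha\le\eta$, and then $A\ge\max(1,b')$ with $P_g(U>A/2)\le\tau$ for all $g$. Let $D'$ be the closed $\tau$-neighbourhood of $D$ intersected with $[T-A/2,T+A/2]$, or $\{T\}$ if this intersection is empty. It has expected length at most $\lambda+2\tau$ and fails to cover with probability at most $\alpha+2\tau$. The interval $[T-b',T+b']$ fails with probability at most $\alpha/2$. Use the latter with probability $6\tau/\alpha$, and $D'$ otherwise. The failure probability is then at most $\alpha+2\tau-3\tau$, and the expected length is at most $\lambda+\eta$. □

**Lemma 2** *Let $\zeta$ be a weighted design on $[0,1]$. Then $\rho(\zeta,\cdot)$ is finite and continuous on $[0,1]$. For each $\eta>0$ there are $\tau,c>0$ and rules $D_t$, jointly measurable in $t\in[0,1]$ and the data, such that for all $g\in\mathcal H$:*

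(1) *$E_gW(D_t,g'(t))\le\rho(\zeta,t)+\eta$ and, in (C), the coverage is at least $1-\alpha+\tau$;*

(2) *$W(D_t,g'(t))\le cV^p$, where $V=1+\max_i|Z_i-g(t_i)|$.*

*Proof.* Let $\hat P$ interpolate the observations at $k+1$ fixed points of $\zeta$. By (2), $|\hat P'-g'|$ and $|\hat P''-g''|$ are at most $cV$ on $[0,1]$. Hence $\hat P'(t)$ is a $b$-anchor at every $t$, with a common $b$, and $\rho$ is finite.

Take a rule $D$ for the point $t_0$ with risk at most $\rho(\zeta,t_0)+\eta$. Use $D+\hat P'(t)-\hat P'(t_0)$ at the point $t$. Its position relative to $g'(t)$ differs from that of $D$ relative to $g'(t_0)$ by at most $cV|t-t_0|$. The truncated loss is Lipschitz in the target. So there is $\delta>0$, depending only on $\zeta$ and $\eta$, such that Lemma 1 applies with $\lambda=\rho(\zeta,t_0)+2\eta$ whenever $|t-t_0|\le\delta$.

By symmetry, $|\rho(\zeta,t)-\rho(\zeta,t_0)|\le3\eta$ for such pairs. Letting $t_0$ run through a finite $\delta$-net gives the rules, with $6\eta$ in place of $\eta$. The second assertion holds because they lie within $A$ of the anchor. □

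**Lemma 3** *Every weighted design $\xi$ on $[0,\ell]$ satisfies*
$$\frac1\ell\int_0^\ell\rho(\xi,t)\,dt\ge C_*\,(|\xi|/\ell)^{-s}.\tag{3}$$
*The infimum of the left side over all $\ell>0$ and all $\xi$ with $|\xi|=\ell$ equals $C_*$. Moreover, $0<C_*<\infty$.*

*Proof.* The substitution $g\mapsto\ell^{-\beta}g(\ell\,\cdot)$ preserves $\mathcal H$. It turns $\xi$ into a design on $[0,1]$ of mass $\ell^{2\beta}|\xi|$, and divides the risk by $\ell^{p(\beta-1)}=\ell^{s(2\beta+1)}$. This gives the first two assertions. Lemma 2 gives $C_*<\infty$.

Let $|\xi|=\ell$, $G\in\mathcal H\cap L^2$ and $G_t=G(\cdot-t)$. By Fubini's theorem,
$$\frac1\ell\int_0^\ell\|G_t\|_\xi^2\,dt\le\|G\|_2^2.\tag{4}$$
Fix such a $G$ with $G'(0)>0$. In (E), testing $0$ against $G_t$ gives $\rho(\xi,t)\ge(G'(0)/2)^p\,\Phi(-\|G_t\|_\xi/2)$. In (C), the Neyman–Pearson lemma gives
$$P_0\{g'(t)\in D\}\ge\Phi(u_{1-\alpha}-\|g\|_\xi),\qquad g\in\mathcal H.\tag{5}$$
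As in Pratt [16], we integrate (5) over $g=\lambda G_t$, $0\le\lambda\le1$, and obtain $\rho(\xi,t)\ge G'(0)\Phi(u_{1-\alpha}-\|G_t\|_\xi)$. By (4), $\|G_t\|_\xi^2\le2\|G\|_2^2$ on at least half of $[0,\ell]$. Hence $C_*>0$. □

### 2.1 Arbitrarily distributed design points

We cut $[0,1]$ into short cells and compare each cell with the auxiliary problem. The difficulty is that a rule may use observations outside the cell. We neutralize them by adding accurate observations at both ends of the cell. The decomposition into cells and the use of a barrier between them are borrowed from the proof of Zador's theorem in quantization, see [10].

Given $\eta$ and $\ell$, call a cell $J=[z,z+\ell h)$ *good* if each of its two end pieces $[z,z+h)$ and $[z+(\ell-1)h,z+\ell h)$ has $\mu_n$-mass at most $h/\eta$.

**Lemma 4** *Assume (A1), (A2) and normal errors. For every sufficiently small $\eta>0$ there are integers $\ell$ and $n_0$ such that, for $n\ge n_0$, every design, every rule (honest in (C)) and every good cell $J\subset[0,1]$ satisfy*
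$$\frac{(1+\eta)^{p+2}\kappa(z)^p}{(1-\eta)^pL^p}\,\frac1{|J|}\int_Jr_n(\theta)\,d\theta\ \ge\ C_*\Big(\frac{L^2\mu_n(J)}{|J|\inf_J\sigma^2}+3\eta\Big)^{-s}-3\eta .$$

*Proof.* Let $\eta<1$ satisfy $(1+\eta)\max\kappa<2B$. Put $\Lambda=(1-\eta)L$ and $\bar\kappa=(1+\eta)\kappa(z)$. We will convert $D_n$ into a rule for the auxiliary problem. The constants $A,\tau,d,\ell,\delta,n_0$ are chosen in this order.

*Step 1: the weighted design.* For each $x_i\in J$, give the point $t_i=(x_i-z)/h$ the weight $\Lambda^2h^{2\beta}/\sigma^2(x_i)$, and call the resulting measure $\xi$. Since $nh^{2\beta+1}=1$,
$$|\xi|/\ell\le L^2\mu_n(J)/(|J|\inf_J\sigma^2).$$
Since $J$ is good, the $\xi$-mass of $[0,1)\cup[\ell-1,\ell)$ is at most $c/\eta$.

We add two groups of observations. The first gives weight $\eta$ to each of $0,1,\dots,\ell$. By (2), for $\ell\ge k$ it supplies a $b$-anchor at every $t\in[0,\ell]$, with $b$ depending on $\eta$ but not on $\ell$. Take $A$ and $\tau$ from Lemma 1.

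The second group consists of $k+1$ equally spaced nodes spanning each of $[0,d]$ and $[\ell-d,\ell]$, where $d<1$. Each node has weight $d^{-2\beta}$. Denote the enlarged design by $\bar\xi$. Once $d$ is fixed, we take $\ell\ge\max(k,5)$ so large that
$$|\bar\xi|\le|\xi|+3\eta\ell,\qquad 4\sup_{t\in[0,\ell]}\rho(\bar\xi,t)\le\eta\ell.\tag{6}$$
The second requirement can be met because the anchors bound $\rho$ independently of $\ell$.

*Step 2: a modification of $g$ that is known outside the cell.* Let $g\in\mathcal H$. Let $P_0,P_1$ be its Taylor polynomials of degree $k$ at $0$ and $\ell$, and let $g_0$ be the extension of $g|_{[0,\ell]}$ by these polynomials. Let $\hat P_0,\hat P_1$ interpolate the observations of the second group at the left and right ends.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$\tilde g(t)=g_0(t)+\chi(t)(\hat P_0-P_0)(t)+\chi(\ell-t)(\hat P_1-P_1)(t).$$
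Then $\tilde g=\hat P_0$ on $(-\infty,0]$, $\tilde g=g$ on $[1,\ell-1]$, and $\tilde g=\hat P_1$ on $[\ell,\infty)$.

Let $\mathcal E$ be the event that the $2k+2$ standardized errors of the second group are at most $d^{-\gamma/2}$ in absolute value. On $\mathcal E$, (2) bounds all derivatives of $\hat P_0-P_0$ at $0$, and of $\hat P_1-P_1$ at $\ell$, by $cd^{\gamma/2}$. The $k$-th derivative of each correction term in $\tilde g$ is constant on either side of a unit interval. Therefore, on $\mathcal E$,
$$[\tilde g]\le1+cd^{\gamma/2},\qquad\|\tilde g-g\|_\xi\le c\eta^{-1/2}d^{\gamma/2},$$
with $c$ independent of $g$ and $\ell$. Choose $d$ so small that the first bound is at most $1+\eta$ and
$$\pi:=P(\mathcal E^c)+c\eta^{-1/2}d^{\gamma/2}\le\min\{\tau,\eta/(2A)\}.$$

*Step 3: regression functions.* Work on $\mathcal E$ and put $G=\tilde g-\hat P_0$. This function vanishes on $(-\infty,0]$, and $G^{(k)}$ is constant on $[\ell,\infty)$. Hence $|G^{(j)}(t)|\le2\ell^\gamma|t|^{k-j}$ for $j\le k$.

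The function $v(x)=\Lambda h^\beta G((x-z)/h)$ thus satisfies $[v]\le L$, and $|v^{(j)}|\le2L\ell^\gamma h^\gamma$ on $[0,1]$ for $j\le k$. Fix $t\in[2,\ell-2]$ and $0<\delta\le1/2$. For $|y-t|\le\delta$, define
$$m_y(x)=v(x)-\tfrac12\bar\kappa\,(x-z-hy)^2 .$$
For large $n$ we have $[m_y]\le L$, $|m_y|\le B$ and $m_y''\le-\sup_J\kappa$ on $[0,1]$.

The point $z+h\vartheta$ is stationary for $m_y$ exactly when
$$y=\vartheta-\Lambda h^{\beta-2}G'(\vartheta)/\bar\kappa.\tag{7}$$
As $\beta>2$, the right side tends to the identity in $C^1[0,\ell]$. So for large $n$, (7) defines an increasing function $\vartheta(y)$ with $|\vartheta(y)-t|\le(1+\eta)\delta$ and $dy/d\vartheta\le1+\eta$. Moreover, $m_y\in\mathcal M(z+h\vartheta(y))$. The threshold for $n$ does not depend on $g$, $t$, the cell, the design, or the outcome in $\mathcal E$.

*Step 4: the rule.* Draw $y$ uniformly from $[t-\delta,t+\delta]$. For $x_i\in J$, put
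$$Y_i^*=\Lambda h^\beta\{Z_i-\hat P_0(t_i)\}-\tfrac12\bar\kappa(x_i-z-hy)^2 .$$
For $x_i\notin J$, simulate $Y_i^*$ from $N(m_y(x_i),\sigma^2(x_i))$. This requires no knowledge of $g$, because $G=0$ to the left of the cell and $G=\hat P_1-\hat P_0$ to its right.

Condition on $y$ and on the second group of observations. The law of $Y^*$ is then within total variation distance $\|\tilde g-g\|_\xi/2$ of the law of the data under $m_y$. Set
$$D=\hat P_0'(t)+\frac{\bar\kappa}{\Lambda h^{\beta-1}}\{D_n(Y^*)-z-hy\}.$$
This affine map multiplies the loss by $(\bar\kappa/\Lambda)^pn^s$. By (7), it sends the maximizer of $m_y$ to $\hat P_0'(t)+G'(\vartheta(y))$. That number differs from $g'(t)=\hat P_0'(t)+G'(t)$ by at most $c_\ell\delta$, where $c_\ell$ depends only on $\ell$ and $\beta$.

Choose $\delta$ with $c_\ell\delta\le\min\{\tau,\eta/(2pA)\}$. The truncated loss is bounded by $A$ and is $pA$-Lipschitz in the target. Changing variables from $y$ to $\vartheta$, we get for every $g\in\mathcal H$
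$$E_g\min\{W(D,g'(t)),A\}\le\Big(\frac{\bar\kappa}{\Lambda}\Big)^p\frac{1+\eta}{2\delta}\int_{|\vartheta-t|\le(1+\eta)\delta}r_n(z+h\vartheta)\,d\vartheta+\eta .$$
In (C) we also have $P_g\{\operatorname{dist}(g'(t),D)>\tau\}\le\alpha+\pi\le\alpha+\tau$.

By Lemma 1, $\rho(\bar\xi,t)$ exceeds the right side of the last display by at most $\eta$. Integrate over $t\in[2,\ell-2]$, and use (6) for the remaining $t$. This yields
$$\frac1\ell\int_0^\ell\rho(\bar\xi,t)\,dt\le(1+\eta)^2\Big(\frac{\bar\kappa}{\Lambda}\Big)^p\frac1{|J|}\int_Jr_n+3\eta .$$
The lemma follows from (3) and (6). □

Below we use the conventions $0^{-s}=\infty$ and $0\cdot\infty=0$.

**Theorem 1** *Assume (A1)–(A3) and consider (E) or (C).*

(1) *Let the errors be normal. Suppose that $\mu_n\to\mu$ weakly, and let $f$ be the density of the absolutely continuous part of $\mu$. Then every sequence of rules (honest in (C)) satisfies*
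$$\liminf_{n\to\infty}n^sR_n\ge C_*\int_0^1wf^{-s}.$$

(2) *For every error distribution allowed by (A2) and every continuous probability density $f$, there are designs with $\mu_n\to f(x)dx$ and rules (honest in (C)) such that*
$$\limsup_{n\to\infty}n^sR_n\le C_*\int_0^1wf^{-s}.$$

*Proof of the first part.* Fix a closed interval $\Delta\subset[0,1]$, and take $\eta,\ell$ as in Lemma 4. At most $\eta/h$ of the intervals $[jh,(j+1)h)$ have $\mu_n$-mass above $h/\eta$. So at most $2\eta/h$ of the cells $[jh,(j+\ell)h)$ are not good. For some residue class of $j$ modulo $\ell$, these cells have total length at most $2\eta$.

The good cells of that class which lie in $\Delta$ are disjoint. For large $n$, their total length is at least $|\Delta|-3\eta$. Sum Lemma 4 over them and apply Jensen's inequality to the convex decreasing function $y\mapsto(L^2y/\min_\Delta\sigma^2+3\eta)^{-s}$. Use $\limsup\mu_n(\Delta)\le\mu(\Delta)$, and then let $\eta\to0$. We obtain
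$$\liminf_{n\to\infty}\int_\Delta r_n\ge C_*L^{p-2s}\,\frac{\min_\Delta\sigma^{2s}}{\max_\Delta\kappa^p}\,|\Delta|\,\Big(\frac{\mu(\Delta)}{|\Delta|}\Big)^{-s}.$$
Multiply by $\min_\Delta a$ and sum over a division of $[0,1]$ into equal intervals. As the mesh tends to zero, the ratio $\mu(\Delta)/|\Delta|$ for the interval containing $x$ tends to $f(x)$ for almost every $x$. Fatou's lemma completes the proof.

*Proof of the second part.* Suppose first that $f>0$, and fix $\eta\in(0,1)$. Choose $\zeta=\sum\zeta_i\delta_{t_i}$ on $[0,1]$, of mass $N$, with $N^s\int_0^1\rho(\zeta,t)dt\le C_*+\eta$. Take the rules $D_t$ of Lemma 2 with tolerance $\eta N^{-s}$. We repeat scaled copies of $\zeta$ and make one Newton step from a pilot estimate. All error terms below are uniform in $\theta$ and $m\in\mathcal M(\theta)$.

*The main sample.* Put
$$H(x)=\Big\{\frac{(1+2\eta)N\sigma^2(x)}{L^2nf(x)}\Big\}^{1/(2\beta+1)}.$$
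Divide $[0,1]$ into $\lceil\int_0^1H^{-1}\rceil$ cells with equal integrals of $1/H$. A cell $J$ with left endpoint $z$ has length $h_J=(1+o(1))H(z)$. At each point $z+h_Jt_i$, take
$$\big\lceil(1+\eta)\zeta_i\,\sigma^2(z+h_Jt_i)\,L^{-2}h_J^{-2\beta}\big\rceil$$
observations. The cell receives $(1+o(1))\frac{1+\eta}{1+2\eta}nf(z)h_J$ observations, so asymptotically a fraction $\eta/(1+2\eta)$ of the sample remains.

Divide the mean of the observations at $z+h_Jt_i$ by $Lh_J^\beta$, and add independent normal noise of variance $\eta/\{(1+\eta)\zeta_i\}$. The result has expectation $g(t_i)$, where $g(t)=m(z+h_Jt)/(Lh_J^\beta)$ extends to a member of $\mathcal H$.

The law of the error vector does not depend on $m$, and its moments are bounded. By the central limit theorem and the added normal noise, it converges in total variation to the error law of $\zeta$, uniformly in $J$. By the second assertion of Lemma 2, the risk and coverage bounds of that lemma therefore hold for these data up to $o(1)$.

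*The pilot.* Divide $[0,1]$ into $\lceil1/h\rceil$ equal blocks, each spanned by $k+1$ equally spaced nodes. Spread the remaining observations evenly over the nodes, and let $\tilde m$ interpolate the node means block by block.

Put $\omega=\min(\beta-2,1)/4$. Each node mean uses of order $h^{-2\beta}$ observations. By Rosenthal's and Markov's inequalities, all node means have errors at most $h^{\beta-\omega}$, except on an event of probability $o(n^{-s})$. Outside this event, (2) gives
$$|\tilde m^{(j)}-m^{(j)}|\le ch^{\beta-j-\omega},\qquad j=0,1,2.$$
By (A1) and (2), the derivatives of $m$ up to order $k$ are uniformly bounded, and $m''$ is uniformly Hölder with exponent $4\omega$.

Let $\theta_1$ maximize $\tilde m$ on the grid $\{i/n\}$. Then $c_0(\theta_1-\theta)^2\le ch^{\beta-\omega}$, so $\theta_1-\theta=o(h)$. Let $\tilde\theta$ minimize $|\tilde m'|$ among the grid points within $h$ of $\theta_1$. Comparison with the grid point nearest to $\theta$ gives $|m'(\tilde\theta)|\le ch^{\beta-1-\omega}$. Since $m''\le-c_0$ within $2h$ of $\theta$,
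$$|\tilde\theta-\theta|\le ch^{\beta-1-\omega}=o(h).$$

Put $\tilde\kappa=\max\{-\tilde m''(\tilde\theta),c_0\}$. Then $|\tilde\kappa+m''(x)|\le ch^{3\omega}$ for $x$ between $\theta$ and $\tilde\theta$. In particular, $\tilde\kappa\ge\kappa(\theta)-o(1)$. By the mean value theorem, for large $n$,
$$|\tilde\theta+m'(\tilde\theta)/\tilde\kappa-\theta|\le h^{\beta-1+\omega}.\tag{8}$$

*The rule.* Write $\tilde\theta=z+h_Jt$, where $J$ is the cell containing $\tilde\theta$. Compute $D_t$ from the main sample in $J$ and put
$$D_n=\tilde\theta+Lh_J^{\beta-1}D_t/\tilde\kappa .$$
In (C), widen this interval by $h^{\beta-1+\omega}$ on each side. Finally, project onto $[0,1]$, so that the exceptional event contributes $o(n^{-s})$ to the risk.

The pilot is independent of the main sample, and $Lh_J^{\beta-1}g'(t)=m'(\tilde\theta)$. By (8), the coverage in (C) is at least $1-\alpha+\tau-o(1)$, so the rule is honest for large $n$. In both problems $r_n$ is bounded.

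Suppose that $\theta=z+h_Jt(\theta)$ is farther than $ch^{\beta-1-\omega}$ from the endpoints of its cell. This excludes a set of measure $o(1)$. Then $\tilde\theta$ lies in the same cell and $t=t(\theta)+o(1)$. The continuity of $\rho$, (8) and Minkowski's inequality give
$$r_n(\theta)\le(1+2\eta)^s\,\frac{L^{p-2s}\sigma^{2s}(\theta)}{\kappa^p(\theta)f^s(\theta)}\,\{N^s\rho(\zeta,t(\theta))+\eta\}+o(1).$$
Integrating against $a$ cell by cell, we find
$$\limsup n^sR_n\le(1+2\eta)^s(C_*+2\eta)\int wf^{-s}.$$
The designs converge to the density $\{(1+\eta)f+\eta\}/(1+2\eta)$.

For general $f$, apply this construction to $(1-\eta)f+\eta$, which costs at most a factor $(1-\eta)^{-s}$. Now let $\eta$ tend to zero sufficiently slowly with $n$. For the finitely many initial $n$ in (C), take $D_n=[0,1]$. □

## 3. Optimal distribution of design points

Optimal design densities have mostly been derived from the asymptotic risk of a prescribed smoother. For the whole curve, see Müller [13], Cheng, Hall and Titterington [5], Zhao and Yao [17], and Panknin, Müller and Nakajima [15]. For maxima and zeros, see Hlávka [11, 12]. Efromovich [9] obtained sharp minimax results on design for the integrated squared error of the curve.

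For the location of an extremum, the minimax results known to us concern rates. See Akhavan, Gogolashvili and Tsybakov [1] for passive designs, and Belitser, Ghosal and van Zanten [3] for the faster rates of two-stage designs.

The exponent $q$ below is the one suggested by balancing bias and variance with a local bandwidth, as in [5, 15]. What we add is that no design and no rule can do better, and that every optimal design must have this limit. The passage from a limit functional to the limit of optimizers follows the usual pattern for optimal location problems, see [4, 10].

**Theorem 2** *Assume (A1)–(A3) and normal errors, and consider (E) or (C). Let $R_n^*$ be the infimum of $R_n$ over all $x_1,\dots,x_n\in[0,1]$ and all rules (honest in (C)). Put*
$$q=\frac1{1+s}=\frac{2\beta+1}{2\beta+1+p(\beta-1)},\qquad f^*\propto\big(a\,\sigma^{2s}\kappa^{-p}\big)^q,\qquad\int_0^1f^*=1 .$$

(1) *With $C_*\in(0,\infty)$ given by (1),*
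$$\lim_{n\to\infty}n^sR_n^*=C_*\Big(\int_0^1w^q\Big)^{1/q}.$$

(2) *If a sequence of designs and rules satisfies $R_n/R_n^*\to1$, then $\mu_n$ converges weakly to the distribution with density $f^*$.*

*Proof.* Let $f\ge0$ satisfy $\int f\le1$ and $\int wf^{-s}<\infty$. Since $sq=1-q$, Hölder's inequality gives
$$\int w^q=\int(wf^{-s})^qf^{1-q}\le\Big(\int wf^{-s}\Big)^q\Big(\int f\Big)^{1-q}\le\Big(\int wf^{-s}\Big)^q.$$
Equality holds throughout exactly when $f=f^*$ almost everywhere.

Every subsequence of $(\mu_n)$ has a weakly convergent subsequence, and the first part of Theorem 1 applies along it. This gives the lower bound for $n^sR_n^*$. The second part, with $f=f^*$, gives the upper bound.

Suppose that $R_n/R_n^*\to1$. As $C_*>0$, the absolutely continuous part of any weak limit point of $\mu_n$ must attain equality above. It therefore has density $f^*$ and mass one, so there is no singular part. □

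Convergence to $f^*$ is necessary for optimality but not sufficient, because the arrangement of the points at the scale $h$ also matters. The next result compares the designs of [11] with the optimum.

**Corollary 1** *In the setting of Theorem 2, let $\sigma$ and $\kappa$ be constant and let $a>0$. Suppose that $\mu_n$ converges to the density proportional to $a^u$, where $u=2/(2+p)$. Thus $u=1/2$ for squared error and $u=2/3$ in (C). Then, for all rules (honest in (C)),*
$$\liminf_{n\to\infty}\frac{R_n}{R_n^*}\ge\frac{(\int a^u)^s\int a^{1-us}}{(\int a^q)^{1+s}}.$$
*The right side exceeds one unless $a$ is constant, and it is unbounded over smooth positive priors.*

*Proof.* The inequality follows from Theorems 1 and 2. Since $s<p/2$, we have $u<q$. The equality case in the proof of Theorem 2 then shows that the ratio exceeds one for nonconstant $a$.

The ratio does not change when $a$ is multiplied by a constant. Take a smooth function between $\delta^s$ and $1/\delta$ that equals $1/\delta$ on an interval of length $\delta$, and equals $\delta^s$ outside an interval of length $2\delta$. The numerator is at least $\delta^{us^2+us}=\delta^{su/q}$, and the denominator is at most $3^{1+s}\delta^s$. The ratio tends to infinity as $\delta\to0$. □

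## 4. Bounds on the constant

We do not have a closed form for $C_*$. For the two criteria of [11], however, it can be bounded closely in terms of a classical extremal constant. Put
$$\nu=\frac{2(\beta-1)}{2\beta+1},\qquad\Omega=\sup\{G'(0):G\in\mathcal H,\ \|G\|_2\le1\}.$$
By scaling, the supremum under $\|G\|_2\le\delta$ is $\Omega\delta^\nu$. Let $\varepsilon$ be standard normal, and let $\mathrm{cv}_\alpha(b)$ be the $1-\alpha$ quantile of $|b+\varepsilon|$.

We combine the modulus-of-continuity method of Donoho [6] and Armstrong and Kolesár [2] with the averaging inequality (4). We also use the following result of [7]: the minimax squared-error risk for the mean of $N(\vartheta,1)$ under $|\vartheta|\le d$ is at least $\frac45d^2/(1+d^2)$.

**Proposition 1** (1) *In (E) with $p=2$,*
$$\tfrac45\,\Omega^2\nu^\nu(1-\nu)^{1-\nu}\le C_*\le\Omega^2\nu^\nu(1-\nu)^{1-\nu}.$$

(2) *In (C) with $u_{1-\alpha}\le2$,*
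$$2\Omega\,E(u_{1-\alpha}+\varepsilon)_+^\nu\le C_*\le2\Omega\inf_{\delta>0}\nu\delta^{\nu-1}\,\mathrm{cv}_\alpha\{\delta(1-\nu)/\nu\}.$$

*Proof.* For the lower bounds, let $\xi$ be a design of mass $\ell$ on $[0,\ell]$, as in Lemma 3.

In (E), restriction to the segment $\{\lambda G_t:|\lambda|\le1\}$ gives $\rho(\xi,t)\ge\frac45G'(0)^2/(1+\|G_t\|_\xi^2)$. By (4) and Jensen's inequality,
$$C_*\ge\tfrac45\sup_{\delta>0}\frac{\Omega^2\delta^{2\nu}}{1+\delta^2}.$$
The supremum is attained at $\delta^2=\nu/(1-\nu)$ and has the stated value.

In (C), the function $y\mapsto\Phi(u_{1-\alpha}-\sqrt y)$ is decreasing. It is also convex, because $\sqrt y+1/\sqrt y\ge2\ge u_{1-\alpha}$; this convexity is known in detection theory, see [8]. Apply (5) to $\pm G_t$, where $G$ runs through the rescalings of one nearly extremal function. Average over $t$ using (4) and Jensen's inequality, and integrate over the value of $G'(0)$. This gives
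$$C_*\ge2\Omega\int_0^\infty\Phi(u_{1-\alpha}-\delta)\,d(\delta^\nu)=2\Omega\,E(u_{1-\alpha}+\varepsilon)_+^\nu .$$

For the upper bounds, let $\xi^j$ give weight $1/j$ to each of the points $i/j$, $1\le i\le j^2$. Fix $\lambda>0$. The minimax theorem gives
$$\min_{\|K\|_{\xi^j}\le\lambda}\ \sup_{g\in\mathcal H}\Big\{g'(t)-\int Kg\,d\xi^j\Big\}=\sup_{g\in\mathcal H}\{g'(t)-\lambda\|g\|_{\xi^j}\}=:b_j(t).$$
Since $\mathcal H$ is symmetric, there is a linear estimator of $g'(t)$ with standard deviation at most $\lambda$ and absolute bias at most $b_j(t)$.

Let $I\subset[0,j]$ be an interval of fixed length $S$. Taylor's formula and the equivalence of norms on polynomials give, for large $j$,
$$\sup_I|g^{(i)}|\le c\,(S^{\beta-i}+S^{-i-1/2}\|g\|_{\xi^j}),\qquad i\le k,\ g\in\mathcal H.$$
The same inequality with the $L^2$ norm shows that $\Omega<\infty$. Choose $S$ with $cS^{-3/2}\le\lambda/2$. Then $b_j$ is uniformly bounded on $[0,j]$. Near-maximizers $g_j$ in its definition have bounded norms and bounded derivatives at $t$.

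For $t=jy$ with $0<y<1$, subsequences of $g_j(t+\cdot)$ therefore converge in $C^k$ on compact sets to some $G\in\mathcal H$ with $\|G\|_2\le\liminf\|g_j\|_{\xi^j}$. Hence
$$\limsup_j b_j(jy)\le b:=\sup_{\delta>0}(\Omega\delta^\nu-\lambda\delta).$$

In (E), $\rho(\xi^j,t)\le\lambda^2+b_j(t)^2$. In (C), adding noise to make the standard deviation exactly $\lambda$ shows that $\rho(\xi^j,t)\le2\lambda\,\mathrm{cv}_\alpha(b_j(t)/\lambda)$. By Lemma 3 and Fatou's lemma, $C_*$ is at most $\lambda^2+b^2$ in (E), and at most $2\lambda\,\mathrm{cv}_\alpha(b/\lambda)$ in (C).

The choice $\lambda=\nu\Omega\delta^{\nu-1}$ gives $b=(1-\nu)\Omega\delta^\nu$. In (E) take $\delta^2=\nu/(1-\nu)$, and in (C) take the infimum over $\delta$. □

For $\beta=3$ and 95% intervals, the two bounds are numerically about $2.52\,\Omega$ and $2.66\,\Omega$. The construction in Theorem 1 can be run with a rescaled $\xi^j$ in place of $\zeta$. Designs that are equally spaced within each cell then come within about 6% of the optimal length. For squared error and any $\beta>2$, they come within a factor $5/4$ of the optimal risk, up to an arbitrarily small excess.

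## 5. Conclusion

Under (A1)–(A3) with normal errors, the limiting density $f^*\propto(a\sigma^{2s}\kappa^{-p})^q$ is forced on every asymptotically optimal fixed design for the location of maximum. This holds for every power loss with $p\ge1$ and for honest confidence intervals at every level. The comparison covers all rules and all non-sequential designs, including clustered and replicated ones. The same asymptotic risk can be achieved under any error distribution satisfying (A2).

The procedures use the smoothness parameters and the noise level as known quantities. Whether locally equispaced designs attain $C_*$ exactly remains open.
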